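# Classification of Knowledge-Guided Explanations under Shapley-Type Axioms via Coherent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Taxonomies, pathway databases, and networks are increasingly used to guide game-theoretic explanations of tree ensemble models. Particular rules exist for each, including Winter's levels-structure value for hierarchies. This paper classifies all rules that are linear, efficient, anonymous, unaffected by the deletion of unused features, and bounded uniformly in the number of features. The knowledge may be of any kind that can be restricted to fewer features and compatibly refined by splitting a feature into several. Every such rule is a unique signed mixture of knowledge-free gradient rules and noise-smoothed *coherent* values, which allocate recursively across resolutions. The mixture is a probability distribution exactly when the rule is monotone. Under these axioms, knowledge can therefore be used if and only if it can be used coherently. Three classifications follow. For hierarchies of unrestricted depth, the monotone rules correspond one-to-one to the laws of random subintervals of $[0,1]$ in which a uniformly chosen point is uniform on $[0,1]$. For probability distributions over hierarchies, every rule is the average of a single-hierarchy rule. For arbitrary graphs, directed acyclic graphs, partial orders, or overlapping groups, with features deleted by taking induced substructures, the only rule is the Shapley value.

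**Keywords** Levels-Structure Value · Knowledge-Guided Explanation · Game-Theoretic Feature Attribution · Tree Ensemble Models · Multi-Resolution Coherence · De Finetti Representation

## 1 Introduction

The Shapley value (Shapley, 1953) owes its place in model explanation to a uniqueness theorem. When nothing is known about the features, a short list of requirements leaves one way to divide a prediction among them (Lundberg and Lee, 2017). For tree ensemble models, that division can also be computed exactly (Lundberg et al., 2020).

Scientific features, however, come with prior structure. The Owen value respects one partition of the features (Owen, 1977), and the levels-structure value respects a hierarchy (Winter, 1989). Koh (2026) develops the latter into Tree Levels-Structure Value (TLSV), a framework for knowledge-guided explanation. Its central property is multi-resolution coherence: the attributions inside a group add up to what the group receives as a single player. Koh lists overlapping and uncertain hierarchies among the directions left open.

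Behind these directions lies a basic question: which kinds of knowledge can an explanation use, and in which ways? Winter's uniqueness theorem does not answer it, because its symmetry axiom already prescribes that groups act as players.

This paper answers the question for linear rules without prescribing how the knowledge is used. The main requirement is that deleting a feature the model never uses, together with the knowledge about it, leaves the other attributions unchanged. This matters in practice. The ensemble in Koh's microbiome application uses 116 of 379 species, and the 379 were themselves selected by an abundance filter. The other requirements are efficiency, indifference to feature names, and a bound on attributions that does not grow with the number of features. Rules meeting all of them are called *admissible*.

Theorem 1 covers every kind of knowledge that is closed under compatible operations of restriction and refinement. It shows that knowledge enters an admissible rule only through coherent values, possibly smoothed by independent noise. Coherence thus emerges from axioms that do not mention it.

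The theorem reduces each classification problem to finding the coherent values. For one hierarchy, it yields an explicit infinite-dimensional family joining the Shapley value to the levels-structure value (Theorem 2). Competing hierarchies can only be combined additively, and uncertainty about a hierarchy can only be averaged (Theorem 3). Unrestricted networks and unrestricted overlapping groups cannot influence an admissible rule at all (Theorem 4).

Section 2 reviews earlier work. Section 3 sets up the framework and states the representation theorem. Section 4 gives the classifications and an exact formula for tree ensembles, and Section 5 discusses their scope. Complete proofs follow in Supplementary Sections S1–S5.

## 2 Related Work

For unstructured features, Weber (1988) describes linear values through weights on marginal contributions. Dubey et al. (1981) represent semivalues as mixtures of diagonal gradients of the multilinear extension of Owen (1972). Theorem 1 is a structured counterpart of that representation for efficient values. Invariance under deletion of unused features is the null-player-out property of Derks and Haller (1999). Filom et al. (2023) advocate it for tree ensembles as carrier dependence and classify the symmetric linear values that have it.

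For structured features, existing work mainly constructs or characterizes particular rules. These include rules for hierarchies (Winter, 1989; Calvo et al., 1996; Besner, 2017), graphs (Myerson, 1977), overlapping groups (Albizuri et al., 2006), and causal orders (Frye et al., 2020). There are also impossibility results. Van den Brink (2012) shows that efficiency and the null-player property conflict with collusion neutrality, and Bryant et al. (2017) study obstacles to consensus trees that are stable under the addition of taxa. The axioms used here contain no condition on merging features.

The closest mathematical work concerns random orderings that are consistent under restriction and isomorphism. Angel et al. (2014) prove that on all graphs, and on several other classes, only the uniform ordering qualifies. Balister et al. (2015) extend this to many hereditary graph classes, using blow-ups and limiting densities. Jahel and Tsankov (2022) prove a dichotomy between uniformity and a definable linear order, under model-theoretic hypotheses that exclude hierarchies. Theorem 4 is an attribution analogue of these results, in which weights may be signed and need not come from a consistent ordering. To my knowledge, Theorems 1–3 are new.

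Several proof ideas have known sources. Lemma 2(b) is a signed form of the exchangeability theorem of Ryll-Nardzewski (1957), and Lemma 3 follows the semigroup approach to de Finetti theorems (Ressel, 1985). Lemma 4 uses limiting densities as Balister et al. do, together with the sine addition equation (Aczél, 1966). Subintervals of $[0,1]$ play a similar role for random orderings of the integers (Jacka and Warren, 2007). The correlation argument in Section S4 is related to Kalai's (2002) treatment of Arrow's theorem.

## 3 Methods

This section defines the games, the kinds of knowledge, and the attribution rules under study. It then introduces coherent values and states the main theorem.

### 3.1 Cooperative Games for Tree Ensemble Models

Let $N$ be a finite nonempty set of features. Write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $[n]$ for $\{1,\dots,n\}$. A game is a function $v:2^N\to\mathbb R$. Feature $i$ is *null* if $v(S+i)=v(S)$ for all $S$.

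The unanimity games $u_T(S):=1\{T\subseteq S\}$ form a basis. A game has *order at most $D$* if it is spanned by those with $|T|\le D$. The multilinear extension $\bar v(y)$ is the mean of $v(S)$ when each $j$ belongs to $S$ independently with probability $y_j$.

For an ensemble and an observation $x$, the path-dependent game (Lundberg et al., 2020) is

$$v_x(S)=\sum_{\ell}y_\ell\prod_{j\in S}o_{\ell j}\prod_{j\notin S}\rho_{\ell j}. \tag{1}$$

Here $y_\ell$ is the value of leaf $\ell$. Among the splits on feature $j$ leading to $\ell$, the number $\rho_{\ell j}$ is the product of the cover proportions, and $o_{\ell j}$ indicates that $x$ follows the path at all of them. Both equal one if there is no such split. Trees of depth at most $D$ give games of order at most $D$.

Every game has the form (1). Indeed, a chain of balanced splits on the features of $T$, with one nonzero leaf reached by $x$, gives a multiple of $2^{-|T\setminus S|}$, and these games form a basis. Rules are therefore defined on all games below.

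### 3.2 Knowledge Systems

**Definition 1 (Knowledge system).** *A knowledge system assigns to each $N$ a set $\mathcal K(N)$ of structures, with exactly one if $|N|=1$ and at least one if $|N|=2$. A structure $K\in\mathcal K(N)$ can be relabeled along a bijection, and it has a restriction $K|_T\in\mathcal K(T)$ for each nonempty $T\subseteq N$. For $j\in N$ and $L\in\mathcal K(B)$ with $B$ disjoint from $N-j$, it has a refinement $K[j\leftarrow L]\in\mathcal K((N-j)\cup B)$. The operations satisfy the following conditions.*

*(K1) Relabelings compose as bijections do and commute with restriction and refinement. Also $K|_N=K$ and $(K|_T)|_U=K|_U$.*

*(K2) The restriction of $K[j\leftarrow L]$ to $T$ is $K|_T$ if $T\cap B=\emptyset$, and is $(K|_{(T\setminus B)+j})[j\leftarrow L|_{T\cap B}]$ otherwise.*

*(K3) If $N=\{j\}$, then $K[j\leftarrow L]=L$. If $B=\{k\}$, refinement only renames $j$ as $k$.*

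*(K4) Refinements of different features commute, and $K[j\leftarrow L][k\leftarrow L']=K[j\leftarrow L[k\leftarrow L']]$ for $k\in B$.*

Refinement is an increase in resolution, as when a species is replaced by its strains. The conditions are immediate in the following examples.

**Groups and hierarchies.** A *group structure* is a family of nonempty subsets of $N$ that includes $N$ and all singletons. Its other members are its *nontrivial* groups. Restriction takes the nonempty intersections with $T$. Refinement replaces $j$ by $B$ in every group containing $j$ and adds the groups of $L$. A *hierarchy* is a group structure in which any two groups are nested or disjoint. It is a rooted tree of arbitrary depth in which, as in Koh (2026), nodes with one child are ignored.

**Several hierarchies.** Tuples $(H_1,\dots,H_m)$ of hierarchies on the same features form a knowledge system under coordinatewise operations.

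**Networks.** A *network* gives a label to each ordered pair of distinct features. Restriction keeps the labels within $T$. Under refinement, pairs within $B$ take their labels from $L$, and each member of $B$ inherits the labels between $j$ and the other features. Graphs, weighted graphs, directed acyclic graphs, partial orders, and linear orders each form a knowledge system of networks.

### 3.3 Admissible Values

A *rule* $\phi$ assigns a vector $\phi(K,v)\in\mathbb R^N$ to every $N$, every $K\in\mathcal K(N)$, and every game $v$ on $N$.

**Definition 2 (Admissible value).** *A rule is an admissible value if it has the following properties.*

*(A1) Linearity: $\phi(K,v)$ is linear in $v$.*

*(A2) Efficiency: $\sum_i\phi_i(K,v)=v(N)-v(\emptyset)$.*

*(A3) Anonymity: relabeling $K$ and $v$ together relabels the attributions.*

*(A4) Unused features: if $j$ is null, then $\phi_j(K,v)=0$ and $\phi_i(K,v)=\phi_i(K|_{N-j},v|_{N-j})$ for all $i\ne j$.*

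*(A5) Stability: $|\phi_i(K,v)|\le C\max_S|v(S)|$ for a constant $C$ that depends only on the rule.*

The Shapley value $\mathrm{Sh}$, which ignores $K$, is always admissible. A rule is *monotone* if $\phi_i(K,v)\ge0$ whenever all marginal contributions of $i$ are nonnegative.

A *context* is a triple $(K,i,S)$ with $S\subseteq N-i$, taken up to relabeling. A *weight system* is a real function $p$ on contexts that equals one on the one-feature context and satisfies

$$p(K|_{N-j},i,S)=p(K,i,S)+p(K,i,S+j),\qquad j\neq i,\quad S\subseteq N\setminus\{i,j\}. \tag{2}$$

In particular, $\sum_Sp(K,i,S)=1$. Put

$$\|p\|:=\sup_{K,i}\sum_S|p(K,i,S)|,\qquad q_p(K,i):=p(K,i,N-i).$$

**Proposition 1 (Context weights).** *Every rule satisfying (A1)–(A4) has the form*

$$\phi_i(K,v)=\sum_{S\subseteq N-i}p(K,i,S)\{v(S+i)-v(S)\} \tag{3}$$

*for a unique weight system. Conversely, every weight system defines a rule satisfying (A1), (A3), and (A4), with*

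$$\phi_i(K,u_T)=q_p(K|_T,i),\qquad i\in T. \tag{4}$$

*This rule is efficient exactly when $\sum_iq_p(K,i)=1$ for all $K$, stable exactly when $\|p\|<\infty$, and monotone exactly when $p\ge0$.*

Section S1 gives the proof. Rules are identified with their weight systems from now on. By (4), the *shares* $q_p$ determine $p$. For monotone rules, (A5) is automatic, and $p(K,i,\cdot)$ is the law of a random coalition $S_{K,i}$. Equation (2) then says that $S_{K,i}\cap T$ has the law of $S_{K|_T,i}$.

### 3.4 Coherent Values and Smoothing

For a game $v$ on $(N-j)\cup B$, let $v/B$ be the quotient game on $N$ in which $j$ stands for all of $B$.

**Definition 3 (Coherent value).** *A monotone admissible value $\psi$, with weights $p$, is coherent if every refinement $K'=K[j\leftarrow L]$ satisfies*

$$\psi_i(K',v)=\psi_i(K,v/B),\qquad i\in N-j, \tag{C1}$$

$$\psi_k(K',v)=\sum_{S\subseteq N-j}p(K,j,S)\,\psi_k\bigl(L,v(S\cup\cdot)\bigr),\qquad k\in B. \tag{C2}$$

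Equivalently, $S_{K',i}$ has the law of $S_{K,i}$ with $j$ replaced by $B$, and $S_{K',k}$ has the law of the union of independent copies of $S_{K,j}$ and $S_{L,k}$. Condition (C2) is the context recursion of TLSV. Summing it over $B$ gives the multi-resolution identity $\sum_{k\in B}\psi_k(K',v)=\psi_j(K,v/B)$.

For $0\le a<b\le1$, define the smoothed game and smoothed rule

$$v^{a,b}(S):=\bar v(b1_S+a1_{N\setminus S}),\qquad \psi^{a,b}(K,v):=\frac{\psi(K,v^{a,b})}{b-a}. \tag{5}$$

Thus a present feature is revealed with probability $b$, and an absent one with probability $a$. For $a=b\in[0,1]$, the corresponding object is the *gradient rule*

$$D^a_i(K,v):=\partial_i\bar v(a,\dots,a),$$

which ignores $K$.

The *elementary rules* are the gradient rules and the rules $\psi^{a,b}$ with $\psi$ coherent. Let $\mathcal E$ be the set of elementary rules, with the topology of pointwise convergence of weights.

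### 3.5 Representation Theorem

Put $W_n(a,b):=\sum_{r=0}^{n-1}a^rb^{n-1-r}$.

**Theorem 1 (Representation).** *For every knowledge system, $\mathcal E$ is compact, and $(a,b)$ is a well-defined continuous function on $\mathcal E$. A rule $\phi$ is admissible if and only if*

$$\phi=\int_{\mathcal E}Z\,d\mu(Z) \tag{6}$$

*for a finite signed Radon measure $\mu$ satisfying*

$$\int W_n(a,b)\,d\mu=1\qquad\text{for all }n\ge1. \tag{7}$$

*The measure is unique, and it is a probability measure exactly when $\phi$ is monotone. An admissible value other than the Shapley value exists if and only if a coherent value exists.*

The proof is in Section S2. Stability first forces a feature's share to depend on another refined block only through the size of that block. A de Finetti argument then decomposes the weights into multiplicative components. Efficiency imposes the sine addition equation on each component. Its solutions allow the fraction of a large block that lies in the random coalition to take only two limiting values, $a$ and $b$. Reading these as "absent" and "present" recovers a coherent value.

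## 4 Results

### 4.1 A Single Hierarchy

The levels-structure value $\Psi(H,v)$ averages marginal contributions over the permutations in which every group of $H$ is consecutive. Let $\Delta:=\{(a,b):0\le a\le b\le1\}$ and set $\Psi^{a,a}:=D^a$. Read $\mathrm{Unif}[a,a]$ as the point mass at $a$.

**Theorem 2 (All values for hierarchies).** *On hierarchies, $\Psi$ is the only coherent value. The admissible values are exactly*

$$\phi(H,v)=\int_\Delta\Psi^{a,b}(H,v)\,d\mu(a,b),$$

*where $\mu$ is a finite signed measure with*

$$\int_\Delta\mathrm{Unif}[a,b]\,d\mu(a,b)=\mathrm{Unif}[0,1]. \tag{8}$$

*The value determines $\mu$, and it is monotone exactly when $\mu$ is a probability measure.*

The Shapley value corresponds to a uniformly placed interval of length zero, and $\Psi$ to the interval $[0,1]$. For an intermediate example, assign the features independently to $k$ equally likely batches. Admit the batches in turn, ordering each by a uniform hierarchy-consistent permutation. Here $\mu$ is uniform on the $k$ intervals $[(r-1)/k,r/k]$. By uniqueness, for $k\ge2$ this value is not a linear combination of $\mathrm{Sh}$ and $\Psi$.

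**Corollary 1 (Strength of guidance).** *For an admissible value on hierarchies, put $\lambda:=\int(b-a)^2\,d\mu$.*

*(i) On three features with the nontrivial group $\{2,3\}$, feature $1$ receives $1/3+\lambda/6$ in the game $u_{\{1,2,3\}}$.*

*(ii) On games of order at most three, $\phi=(1-\lambda)\mathrm{Sh}+\lambda\Psi$.*

*(iii) If $\phi$ is monotone, then $0\le\lambda\le1$. In that case $\lambda=0$ exactly when $\phi=\mathrm{Sh}$, and $\lambda=1$ exactly when $\phi=\Psi$.*

Section S3 contains the proofs. Among monotone admissible values, one attribution in one three-feature example thus singles out the levels-structure value on all games and hierarchies. Part (ii) covers the depth-three ensemble of Koh (2026): on the margin scale, every admissible explanation of its path-dependent game is an affine combination of TreeSHAP and TLSV.

### 4.2 Competing and Uncertain Hierarchies

An analyst may have several taxonomies, or a posterior distribution $\Pi$ over hierarchies. A distribution is relabeled or restricted by applying that operation to a hierarchy drawn from it. Definition 2 therefore applies to rules $\phi(\Pi,v)$.

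**Theorem 3 (Additivity and averaging).**

*(i) On $m$-tuples of hierarchies, the coherent values are exactly the $m$ rules $\Psi(H_h,v)$. The admissible values are exactly*

$$\phi(H_1,\dots,H_m,v)=\sum_{h=1}^m\int_\Delta\Psi^{a,b}(H_h,v)\,d\mu_h(a,b),$$

*where the $\mu_h$ are finite signed measures whose sum satisfies (8).*

*(ii) A rule defined on all probability distributions over hierarchies is admissible if and only if*

$$\phi(\Pi,v)=\sum_H\Pi(H)\,\phi^0(H,v)$$

*for an admissible value $\phi^0$ on single hierarchies.*

Section S4 gives the proof. Linearity in $\Pi$ is a conclusion, since (A1) concerns only the game.

In particular, consider applying $\Psi$ to a consensus tree or a most probable tree of $\Pi$, chosen to be $H$ when $\Pi$ is the point mass at $H$. No such rule is admissible. For the three-feature unanimity game it has finitely many outputs, whereas the average in (ii) has a continuum.

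### 4.3 Networks and Overlapping Groups

A *ranking rule* for a system of networks selects one feature of every two-feature structure as the earlier one. It must respect relabeling, and its pairwise choices must form a linear order on every structure in the system.

**Theorem 4 (Knowledge that cannot be used).**

*(i) A knowledge system of networks has an admissible value other than $\mathrm{Sh}$ if and only if it has a ranking rule. In particular, $\mathrm{Sh}$ is the only admissible value on graphs, on weighted graphs, on directed acyclic graphs, and on partial orders.*

*(ii) Suppose a knowledge system of group structures contains the structure on $\{0,1,2,3\}$ whose only nontrivial groups are $\{1,2\}$ and $\{2,3\}$. Then $\mathrm{Sh}$ is its only admissible value.*

Section S5 gives the proof. By (ii), the levels-structure value has no admissible extension to arbitrary overlapping groups, even with negative weights and with no coherence requirement.

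### 4.4 Exact Computation for Tree Ensembles

The values in Theorem 2 can be computed leaf by leaf, as in polynomial and integral forms of TreeSHAP (Yu et al., 2022; Wettenstein et al., 2026). For a set $\beta$ of features, put

$$P_{\ell\beta}(s):=\prod_{j\in\beta}\{\rho_{\ell j}+s(o_{\ell j}-\rho_{\ell j})\}.$$

**Proposition 2 (Leafwise formula).** *For the game (1),*

$$\Psi_i^{a,b}(H,v_x)=\sum_\ell y_\ell(o_{\ell i}-\rho_{\ell i})\prod_u\int_0^1\prod_\beta\{tP_{\ell\beta}(b)+(1-t)P_{\ell\beta}(a)\}\,dt, \tag{9}$$

*where $u$ runs over the proper ancestors of $i$, and $\beta$ over the children of $u$ that do not contain $i$. If the trees have depth at most $D$ and the moments of $\mu$ of degree below $D$ are given, the corresponding admissible value can be computed exactly with polynomially many arithmetic operations in $|N|$ and the ensemble size.*

The proof is in Section S3.

## 5 Discussion

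Under (A1)–(A5), coherent values and their smoothings are the only means by which a knowledge system can affect an explanation. This supports the levels-structure value without assuming that groups act as players. It also determines how an uncertain taxonomy must be handled. A method that uses arbitrary networks or overlapping pathways must give up one of the axioms.

The deletion and stability axioms both matter. On graphs, averaging over the permutations that sort features by degree satisfies every axiom except the second half of (A4). Dividing each $u_T$ in proportion to one plus the degree within $T$ satisfies (A1)–(A4). By Theorem 4, that rule must amplify some bounded games without limit.

The scope has three further limits. The proofs use arbitrarily large feature sets, so they do not classify rules defined only up to a fixed size or hierarchy depth. Theorem 2 concerns the branching pattern alone, without rank names or branch lengths. Theorem 4 concerns deletion by induced substructure, and a different notion of deletion poses a different problem. Nonlinear rules and phylogenies with branch lengths are natural next cases.

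## Supplementary Information

### S1 Proof of Proposition 1

The map $v\mapsto(v(S+i)-v(S))_{S\subseteq N-i}$ is onto, and its kernel consists of the games in which $i$ is null. Hence (A1) and the first half of (A4) are equivalent to (3), with unique coefficients. Axiom (A3) says that these are invariant under relabeling.

Comparing coefficients on games in which $j$ is null shows that the second half of (A4) is equivalent to (2). Efficiency on one feature gives the normalization. Iterating (2) gives (4), and with it the efficiency criterion.

Finally, any prescribed marginal contributions of $i$ in $[-1,1]$ are attained by a game with $\max|v|\le1$ that vanishes on coalitions without $i$. Together with (3), this gives the stability and monotonicity criteria. ∎

### S2 Proof of Theorem 1

**Products of contexts.** Let $\mathcal M$ be the set of contexts. After relabeling to make the feature sets disjoint, define

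$$(K,j,S)(L,k,S'):=(K[j\leftarrow L],k,S\cup S').$$

By (K3) and (K4), this product is associative, and the one-feature context $\mathbf 1$ is its identity.

In a product $x_1\cdots x_r$, the undistinguished features form a disjoint union $F_1\cup\dots\cup F_r$, where $F_t$ comes from $x_t$. Say that a subset $S$ of this union *matches* factor $t$ if $S\cap F_t$ is the coalition of $x_t$. Give $S$ its weight under $p$ for the structure and distinguished feature of the product. By (2), (K2), and (K3), for $t_1<\dots<t_s$,

$$\text{total weight of the sets matching }t_1,\dots,t_s=p(x_{t_1}\cdots x_{t_s}). \tag{S1}$$

**Lemma 1 (Averaging).** *Let $f:[n]^m\to[0,1]$, and let $f_w$ be its mean over the words with prefix $w$. Put $\delta_k(f):=\mathbb E|f_{wc}-f_w|$, where $w\in[n]^k$ and $c\in[n]$ are independent and uniform. Then $\sum_{k<m}\delta_k(f)\le\sqrt m/2$.*

*Proof.* Along the prefixes of a uniform word, $f_w$ is a martingale in $[0,1]$. Its increments are orthogonal, so $\sum_k\delta_k(f)^2\le\mathrm{Var}(f)\le1/4$. Apply the Cauchy–Schwarz inequality. ∎

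**Lemma 2 (Two invariances).** *Let $p$ be a weight system with $\|p\|<\infty$.*

*(a) For $i\in N-j$, the share $q_p(K[j\leftarrow L],i)$ depends on $L$ only through its number of features.*

*(b) For all contexts $\alpha,x,y,\beta$, one has $p(\alpha xy\beta)=p(\alpha yx\beta)$.*

*Proof.* (a) Let $L_0,L_1\in\mathcal K([n])$. Build a structure $M$ on $[n]^{2m}$, starting from the empty word. At step $k=0,\dots,2m-1$, refine every word $w$ of length $k$ into $w1,\dots,wn$ using $L_{k\bmod2}$.

Choose $w\in[n]^k$ uniformly, and independently choose one uniform full-length extension of each $wc$. Call the resulting set $T_k$. By (K2)–(K4), $M|_{T_k}$ is a copy of $L_{k\bmod2}$. With $g_k(S):=\Pr(T_k\subseteq S)$, equation (2) gives

$$\sum_{S\supseteq N\setminus\{i,j\}}p(K[j\leftarrow M],i,S)\,g_k(S)=q_p(K[j\leftarrow L_{k\bmod2}],i). \tag{S2}$$

Fix $S$, let $f$ be its indicator on $[n]^{2m}$, and write $\delta_k=\delta_k(f)$. Then $g_k=\mathbb E\prod_cf_{wc}$. Put $e_k:=\mathbb Ef_w^n$, with $w$ uniform of length $k$. A product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Hence

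$$|g_k-e_k|\le n\delta_k,\qquad |e_{k+1}-e_k|\le n\delta_k.$$

It follows that $|g_k-g_{k+1}|\le2n(\delta_k+\delta_{k+1})$, and Lemma 1 gives

$$\Bigl|\sum_{r<m}(g_{2r}-g_{2r+1})\Bigr|\le n\sqrt{2m}.$$

By (S2), the two shares differ by at most $\|p\|\,n\sqrt{2/m}$. Let $m\to\infty$.

(b) Form $\alpha(xy)^{2^m}\beta$, and index the $2^m$ rounds by $[2]^m$ in lexicographic order. For a set $S$, let $f$ and $f'$ indicate the rounds in which $S$ matches $x$ and $y$, respectively. Put

$$G_k(S):=\mathbb E_{w\in[2]^k}\bigl(f_{w1}f'_{w2}-f'_{w1}f_{w2}\bigr).$$

Every round with prefix $w1$ precedes every round with prefix $w2$. By (S1), the weighted sum of $G_k(S)$ over the sets matching $\alpha$ and $\beta$ is $p(\alpha xy\beta)-p(\alpha yx\beta)$.

Comparing both products in $G_k$ with $f_wf'_w$ gives $|G_k|\le2\delta_k(f)+2\delta_k(f')$. Averaging over $k<m$ therefore bounds the difference by $2\|p\|/\sqrt m$. Let $m\to\infty$. ∎

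Let $\mathcal Z$ be the set of nonnegative weight systems $Z$ such that

- $Z(xy)=Z(x)Z(y)$ for all contexts $x,y$, and
- $\sum_iq_Z(K,i)$ depends only on the number of features of $K$.

This is a closed subset of the compact space $[0,1]^{\mathcal M}$.

**Lemma 3 (Decomposition).** *The weight system $p$ of an admissible value equals $\int_{\mathcal Z}Z\,d\mu$ for a finite signed Radon measure $\mu$. If $p\ge0$, then $\mu$ can be taken to be a probability measure.*

*Proof.* On polynomials in the coordinates of $[0,1]^{\mathcal M}$, define a linear functional by $\Lambda(1):=1$ and

$$\Lambda\bigl(Z(x_1)\cdots Z(x_s)\bigr):=p(x_1\cdots x_s).$$

It is well defined by Lemma 2(b).

Let $g$ be a polynomial in distinct coordinates $x_1,\dots,x_r$, and form $(x_1\cdots x_r)^m$. Let $p_m(S)$ be the weight of $S$ in this product. Let $Z^S(x_t)$ be the fraction of the $m$ rounds in which $S$ matches $x_t$.

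A monomial of degree $s$ in $Z^S$ is an average over $m^s$ choices of rounds. When the rounds are distinct, the weighted sum over $S$ equals $\Lambda$ of the monomial, by (S1) and Lemma 2(b). The remaining choices form a fraction at most $s^2/m$, and each has weighted sum at most $\|p\|$ in absolute value. Hence

$$\Lambda(g)=\lim_{m\to\infty}\sum_Sp_m(S)\,g(Z^S).$$

Thus $|\Lambda(g)|\le\|p\|\max|g|$, and $\Lambda$ is positive if $p\ge0$. The Stone–Weierstrass and Riesz theorems represent $\Lambda$ by a finite signed Radon measure $\mu$ of total mass one, which is positive if $p\ge0$.

It remains to show that the support $X$ of $|\mu|$ lies in $\mathcal Z$. Suppose $R$ is continuous and $\int gR\,d\mu=0$ for functions $g$ spanning a dense subspace of $C(X)$. Then $R\mu=0$, so $R$ vanishes on $X$. Apply this with monomials $g$ and with $R$ equal to each of

$$Z(\mathbf 1)-1,\qquad Z(xy)-Z(x)Z(y),\qquad Z(K|_{N-j},i,S)-Z(K,i,S)-Z(K,i,S+j).$$

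The first two integrals vanish by the definition of $\Lambda$. The third vanishes by (K2) and (2). So every $Z\in X$ is a multiplicative weight system.

The functions $Z\mapsto q_Z(K,j)$ now separate the points of $X$, include the constant one, and are closed under multiplication. Their span is therefore dense in $C(X)$. For $L\in\mathcal K(B)$, efficiency gives

$$\int q_Z(K,j)\sum_{k\in B}q_Z(L,k)\,d\mu=\sum_{k\in B}q_p(K[j\leftarrow L],k)=1-\sum_{i\in N-j}q_p(K[j\leftarrow L],i).$$

By Lemma 2(a), this is unchanged when $L$ is replaced by a structure $L'$ of the same size. Hence $\sum_kq_Z(L,k)-\sum_kq_Z(L',k)$ vanishes on $X$. ∎

**Lemma 4 (Identification).** *The sets $\mathcal Z$ and $\mathcal E$ coincide. An elementary rule $Z$ with parameters $(a,b)$ satisfies $\sum_iq_Z(K,i)=W_{|N|}(a,b)$.*

*Proof.* **Elementary rules lie in $\mathcal Z$.** The coalition of $D^a$ contains each other feature independently with probability $a$. Its weights are multiplicative, and each share is $a^{|N|-1}$.

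For any nonnegative weight system $\psi$, multilinearity describes the coalition of $\psi^{a,b}$ as follows. Draw the coalition of $\psi$. Then, independently, keep each member with probability $b$ and add each nonmember other than $i$ with probability $a$. If $\psi$ is coherent, (C2) shows that the resulting weights are multiplicative. Efficiency of $\psi$ on $u_N^{a,b}$ gives the total share

$$\frac{b^{|N|}-a^{|N|}}{b-a}=W_{|N|}(a,b).$$

**Limiting densities.** Conversely, fix $Z\in\mathcal Z$, and let $w_n$ be its total share on $n$ features. Structures of every size exist, by repeated refinement of a two-feature structure.

Fix $(K,i)$ and nonnegative integers $\mathbf n=(n_j)_{j\ne i}$. Delete each $j$ with $n_j=0$, and refine every other $j\ne i$ into $n_j$ features. Let $F_{K,i}(\mathbf n)$ be the share of $i$ under $Z$ in the resulting structure. By Lemma 2(a) and (K4), it does not depend on the refining structures.

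Now refine every $j\ne i$ into $R$ features and draw the coalition of $i$. Let $\theta_j^R$ be the fraction of block $j$ that lies in it. Then $\mathbb E\prod_j(\theta_j^R)^{n_j}$ is the probability that $n_j$ uniform draws from each block $j$ all lie in the coalition. Given that the draws are distinct, this probability is $F_{K,i}(\mathbf n)$. A weak subsequential limit as $R\to\infty$ gives a random vector $\theta\in[0,1]^{N-i}$ with

$$\mathbb E\prod_{j\ne i}\theta_j^{n_j}=F_{K,i}(\mathbf n). \tag{S3}$$

These moments determine its law. Setting exponents to zero shows that restricting $K$ marginalizes $\theta$.

**The densities take two values.** Let $J$ be a structure on $\{1,2\}$, and refine its features into blocks of sizes $m$ and $n$. Multiplicativity gives

$$w_{m+n}=F_{J,1}(n)\,w_m+F_{J,2}(m)\,w_n.$$

Let $\nu_J$ be the average of the laws of $\theta$ for $(J,1)$ and $(J,2)$, and let $z_n$ be its $n$th moment. Exchange $m$ and $n$ in the last equation and average the two versions. With $w_0:=0$, this gives

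$$w_{m+n}=z_nw_m+z_mw_n,\qquad m,n\ge0. \tag{S4}$$

Since $w_1=1$, the case $m=1$ yields $w_2=2z_1$ and $z_n=w_{n+1}-z_1w_n$. In particular, $z_n$ does not depend on $J$. The case $m=2$ then yields

$$w_{n+2}=2z_1w_{n+1}-(2z_1^2-z_2)w_n.$$

The characteristic roots are

$$a:=z_1-\sqrt{z_2-z_1^2},\qquad b:=z_1+\sqrt{z_2-z_1^2}.$$

They are real because $z_2-z_1^2$ is a variance. The sequence $z_n$ satisfies the same recurrence, so the initial values give

$$w_n=W_n(a,b),\qquad z_n=\tfrac12(a^n+b^n).$$

Compactly supported measures are determined by their moments. Hence $\nu_J$ is the equal mixture of the point masses at $a$ and $b$, and $a,b\in[0,1]$. By marginalization, for every $(K,i)$, each $\theta_j$ lies in $\{a,b\}$ almost surely.

**Recovering a coherent value.** If $a=b$, then $q_Z(K,i)=a^{|N|-1}$, so $Z=D^a$.

Suppose $a<b$. Let $\psi$ be the rule whose coalition at $(K,i)$ is $\{j:\theta_j=b\}$. By marginalization, it has a nonnegative weight system. The share of $i$ under $\psi^{a,b}$ is $\mathbb E\prod_j\theta_j=q_Z(K,i)$, so $Z=\psi^{a,b}$. For every $T\subseteq N$,

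$$\sum_i\psi_i(K,u_T^{a,b})=(b-a)w_{|T|}=b^{|T|}-a^{|T|}=u_T^{a,b}(N)-u_T^{a,b}(\emptyset).$$

The games $u_T^{a,b}=\prod_{j\in T}\{a+(b-a)u_{\{j\}}\}$ form a basis by triangularity. Thus $\psi$ is efficient, and hence admissible.

Let $K'=K[j\leftarrow L]$, with block $B$. Refining each $k\in B$ into $n_k$ features is a refinement of $j$ into $\sum_kn_k$ features. For $i\in N-j$, equation (S3) therefore shows that $\theta$ for $(K',i)$ has the law of $\theta$ for $(K,i)$ with $\theta_j$ copied to every $k\in B$. This is (C1).

For $k\in B$, multiplicativity gives

$$F_{K',k}(\mathbf n)=F_{K,j}(\mathbf n|_{N-j})\,F_{L,k}(\mathbf n|_{B-k}).$$

So the two parts of $\theta$ are independent and have the required laws. This is (C2). ∎

**Completion of the proof.** Lemma 4 shows that $\mathcal E$ is compact. The total shares $W_2=a+b$ and $W_3=(a+b)^2-ab$ determine $a\le b$ continuously.

Lemmas 3 and 4 give (6) for every admissible value. Conversely, any mixture (6) is a weight system of norm at most $|\mu|(\mathcal E)$. By Proposition 1 and Lemma 4, it is efficient exactly when (7) holds.

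By multiplicativity, $\phi$ determines the integral of every monomial in the coordinates of $Z$. The Stone–Weierstrass theorem then gives uniqueness of $\mu$. A probability mixture is monotone, and the converse follows from Lemma 3 and uniqueness.

If no coherent value exists, then $\mathcal E$ consists of the gradient rules. Condition (7) becomes $\int a^{n-1}d\mu=1/n$. Every share is then $1/|N|$, so $\phi=\mathrm{Sh}$. If a coherent value exists, some feature of a two-feature structure has share at least $1/2$. By (C1), it keeps that share when the other feature is split in two, whereas its Shapley share becomes $1/3$. ∎

### S3 Proofs for a Single Hierarchy

**Proof of Theorem 2.** A uniform hierarchy-consistent permutation is generated by ordering the children of every node uniformly and independently. Its restriction to $T$ is a uniform consistent permutation for $H|_T$. Hence $\Psi$ satisfies (A4). The other axioms and monotonicity are immediate.

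For $H[j\leftarrow L]$, such a permutation is obtained by inserting an independent one for $L$ at the position of $j$. So $\Psi$ is coherent.

Conversely, on hierarchies without nontrivial groups, anonymity and efficiency force all shares to equal $1/|N|$. By (4), this determines the rule on them. Every other hierarchy is a refinement of one smaller hierarchy by another. Conditions (C1) and (C2) therefore determine a coherent value by induction.

Thus $(a,b)$ identifies $\mathcal E$ homeomorphically with $\Delta$. Since $W_n(a,b)/n$ is the $(n-1)$th moment of $\mathrm{Unif}[a,b]$, conditions (7) and (8) are equivalent. Apply Theorem 1. ∎

**Proof of Corollary 1.** Under $\Psi^{a,b}$, the share of feature $1$ in (i) is

$$\frac{a^2+b^2}2=\frac{W_3(a,b)}3+\frac{(b-a)^2}6.$$

Integration gives (i). Anonymity and efficiency determine all remaining shares on at most three features, which gives (ii).

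For (iii), $\mu$ is a probability measure, so $0\le\lambda\le1$. If $\lambda=0$, then $a=b$ almost surely, and (7) makes every share $1/|N|$. If $\lambda=1$, then $(a,b)=(0,1)$ almost surely. The converses follow from (i). ∎

**Proof of Proposition 2.** Given the predecessor set $S$ of $i$, leaf $\ell$ contributes

$$y_\ell(o_{\ell i}-\rho_{\ell i})\,P_{\ell S}(b)\,P_{\ell,(N-i)\setminus S}(a).$$

Generate the child orders from independent uniform arrival times. At an ancestor $u$, condition on the time $t$ of the child containing $i$. Each other child precedes it independently with probability $t$, and different ancestors are independent. Taking expectations gives (9).

Features off the path to $\ell$ contribute factors equal to one. Each nonzero leaf term is therefore a polynomial in $(a,b)$ of total degree below $D$, and each integrand has degree below $D$ in $t$. Its coefficients can be found by polynomial multiplication and termwise integration. Replacing monomials by the moments of $\mu$ completes the computation. ∎

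### S4 Proof of Theorem 3

**Part (i).** Each rule $\Psi(H_h,v)$ is coherent. Let $\psi$ be any coherent value. By Theorem 2, we may assume $m\ge2$.

For a distinguished feature $i$, put $\sigma_j=1$ if $j\in S_{K,i}$ and $\sigma_j=-1$ otherwise. The only two-feature tuple is symmetric, so $\mathbb E\sigma_j=0$.

Integer ranks $r(j)$ on the features other than $i$ define a hierarchy. Its groups are the singletons, the nonempty sets $\{r=t\}$, and the sets $\{i\}\cup\{r\le t\}$. On $\{i,j,k\}$, the nontrivial group is $\{j,k\}$ if $r(j)=r(k)$, and $\{i,j\}$ if $r(j)<r(k)$.

Rank vectors in $\mathbb Z^m$ likewise define a tuple. By (2), $\mathbb E\sigma_j\sigma_k=c(s)$ depends only on the sign vector $s$ of $r(j)-r(k)$, and $c(s)=c(-s)$.

*Step 1: only ties matter.* Suppose $s_h\ne0$. Give a feature $k$ rank zero. For $t=\pm1,\dots,\pm n$, give a feature $j_t$ the rank vector $s$ with coordinate $h$ replaced by $t$. All pairs of distinct $j_t$ have the same correlation $\gamma$. Hence

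$$Y:=\frac1n\sum_t\mathrm{sign}(t)\,\sigma_{j_t}\qquad\text{satisfies}\qquad\mathbb EY^2=\frac{2(1-\gamma)}n.$$

The number $\mathbb EY\sigma_k$ is the difference between the values of $c$ for the two signs in coordinate $h$. Letting $n\to\infty$ shows that this difference is zero. We may therefore write $c(A)$, where $A\subseteq[m]$ is the set of tied coordinates.

*Step 2: $c$ is additive.* Partition $[m]$ into possibly empty sets $A_1,A_2,A_3$. On three features, let the nontrivial group of $H_h$ be the complement of $\{t\}$ whenever $h\in A_t$. Feature $t$ then has share $(1+c(A_t))/4$. Efficiency gives

$$c(A_1)+c(A_2)+c(A_3)=1.$$

By (C1), $c([m])=1$, and so $c(\emptyset)=0$. Comparing the partition with $(A_1\cup A_2,\emptyset,A_3)$ shows that $c$ is additive. Write $c_h:=c(\{h\})$.

*Step 3: each $c_h$ is zero or one.* Take nine features $(s,t)\in[3]^2$ besides $i$. Give $(s,t)$ rank $s$ in coordinate $h$ and rank $t$ in all other coordinates. Distinct features have correlation $c_h$ within a row, $1-c_h$ within a column, and zero otherwise. Thus, for $s\ne s'$ and $t\ne t'$,

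$$\mathbb E(\sigma_{st}-\sigma_{st'}-\sigma_{s't}+\sigma_{s't'})^2=4-4c_h-4(1-c_h)=0.$$

If $\sigma_{11}\ne\sigma_{12}$, then $\sigma_{s1}-\sigma_{s2}$ takes the same value $\pm2$ in every row. The first column is then constant, so $\sigma_{23}-\sigma_{33}=\sigma_{21}-\sigma_{31}=0$. The events $\{\sigma_{11}\ne\sigma_{12}\}$ and $\{\sigma_{23}\ne\sigma_{33}\}$ are therefore almost surely disjoint.

Restrict to $\{i,11,12,23,33\}$. There $\{i,11,12\}$ is a group in every coordinate, so the tuple is a refinement with this block. By (C2), the two events are independent. Their probabilities are $(1-c_h)/2$ and $c_h/2$, so $c_h\in\{0,1\}$. By Step 2, exactly one $h$ has $c_h=1$.

*Step 4: that hierarchy determines the value.* Fix any tuple $K=(H_1,\dots,H_m)$ and feature $i$. The maximal groups $\beta$ of $H_h$ that avoid $i$ partition $N-i$. Contracting each $\beta$ to a new feature $\beta^*$ gives a hierarchy $Q$.

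Extend $K$ to the new features as follows. In $H_h$, split one feature of each $\beta$ into itself and $\beta^*$. For $g\ne h$, use $Q[i\leftarrow H_g]$. The extended tuple restricts to $K$ on $N$, and to $(Q,\dots,Q)$ on $i$ and the new features.

For $j\in\beta$, the restriction to $\{i,j,\beta^*\}$ has the group $\{j,\beta^*\}$ in coordinate $h$ and the group $\{i,j\}$ in all others. Hence $\mathbb E\sigma_j\sigma_{\beta^*}=c_h=1$, so $\sigma_j=\sigma_{\beta^*}$ almost surely.

On constant tuples, $\psi$ defines a coherent value for one hierarchy, which is $\Psi$ by Theorem 2. So $S_{K,i}$ has the law of the coalition of $\Psi$ for $(Q,i)$ with each $\beta^*$ replaced by $\beta$. By (C1), this is the coalition of $\Psi$ for $(H_h,i)$. Thus $\psi(K,v)=\Psi(H_h,v)$.

Consequently, $\mathcal E$ consists of $m$ copies of $\Delta$ joined along $a=b$. Theorem 1 gives the stated formula, with the mass on $a=b$ assigned to any one copy.

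**Part (ii).** Averages of an admissible value are admissible. Conversely, let $\phi$ be admissible, and write $\delta_H$ for the point mass at $H$. For any fixed probability vector $(\pi_1,\dots,\pi_m)$, the rule

$$(H_1,\dots,H_m,v)\mapsto\phi\Bigl(\sum_h\pi_h\delta_{H_h},v\Bigr)$$

is admissible on tuples. By (i), it is a sum of terms that each involve one hierarchy.

Fix $N,v,i$, and put $F(\Pi):=\phi_i(\Pi,v)$. For hierarchies $H,H'$, a distribution $R$, and $t\in[0,1]$, let

$$G(t):=F\bigl(t\delta_{H'}+(1-t)R\bigr)-F\bigl(t\delta_H+(1-t)R\bigr).$$

This does not depend on $R$. To compare $R$ with $R'$, use one coordinate of weight $t$, and one of weight $(1-t)R(E)R'(E')$ for each pair of hierarchies $(E,E')$. Filling the latter coordinates with $E$ produces $R$, and filling them with $E'$ produces $R'$. By the additive form, changing the first coordinate has the same effect in both cases.

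Moving mass in two stages now gives $G(s+t)=G(s)+G(t)$ for $s+t\le1$. By (A5), $G$ is bounded, so it is linear:

$$G(t)=t\{F(\delta_{H'})-F(\delta_H)\}.$$

Start from a point mass and move mass $\Pi(H')$ to each other hierarchy $H'$ in turn. This gives $F(\Pi)=\sum_H\Pi(H)F(\delta_H)$. Finally, $\phi^0(H,v):=\phi(\delta_H,v)$ is admissible. ∎

### S5 Proof of Theorem 4

**Part (i).** Given a ranking rule, take marginal contributions along its linear order. This value is admissible and differs from $\mathrm{Sh}$.

Conversely, suppose an admissible value other than $\mathrm{Sh}$ exists. Theorem 1 supplies a coherent value $\psi$. Let $J$ be a network on $\{1,2\}$. Form $K$ on $\{1,2,3\}$ by making every pair $s<t$ a copy of $J$, with $s$ in the role of $1$. This network is both a refinement with block $\{2,3\}$ and a refinement with block $\{1,2\}$.

The events $2\in S_{K,1}$ and $3\in S_{K,1}$ therefore coincide almost surely by (C1), and are independent by (C2). Each has probability $q_\psi(J,1)$, which must then be zero or one.

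By efficiency, exactly one feature of each pair has share zero. Call it the earlier one. By (2), in any structure the coalition of $i$ is almost surely the set of features earlier than $i$. A cyclic triple would give all three features share zero, contrary to efficiency. So these choices form a ranking rule.

Each listed system contains a two-feature structure that is unchanged by exchanging its features. None of them has a ranking rule.

**Part (ii).** Suppose a coherent value exists. Let $K$ be the stated structure, and put $S:=S_{K,0}$. The restrictions to $\{0,1,2\}$ and $\{0,2,3\}$ are refinements with blocks $\{1,2\}$ and $\{2,3\}$. By (C1) and (2), the events $1\in S$, $2\in S$, and $3\in S$ coincide almost surely. Each has probability $1/2$, because the two-feature structure is symmetric.

Feature $0$ thus has share $1/2$ in $K|_{\{0,1,3\}}$. That structure has no nontrivial group, so anonymity and efficiency require the share $1/3$. This contradiction shows that no coherent value exists, and Theorem 1 applies. ∎
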